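\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title[The Radius of Hidden Convexity]{The Radius of Hidden Convexity of a Quadratic Mapping and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove two exact formulas for the upper image and the joint range of any number $m$ of quadratic functions, assuming that some admissible combination of their Hessians is positive definite. The first gives the distance from prescribed linear terms to the linear terms for which the image is not convex. It yields a necessary and sufficient condition for convexity, valid for all such Hessians and almost all linear terms. The second states that the intersection of the images over all linear terms is a convex cone, dual to the set of multipliers whose Hessian has at most $m-2$ negative eigenvalues. As an application, we compute, for arbitrary Hessians, the largest possible duality gap in minimizing the maximum of finitely many quadratic functions over a ball. We also obtain an S-lemma and a global optimality condition for any number of constraints, neither of which requires definiteness.
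\end{abstract}

\keywords{Hidden convexity, Quadratic mappings, Joint range, Upper image, Duality gap, S-lemma}

\subjclass[2020]{90C20, 90C26, 90C31, 90C46, 15A63}

\maketitle

\section{Introduction}

Lagrangian duality for a system of quadratic functions $f_1,\ldots,f_m$ on $\R^n$ is governed by the \emph{joint range}
$\{(f_1(x),\ldots,f_m(x)):x\in\R^n\}$ and by the \emph{upper image}
$$
\{(f_1(x),\ldots,f_m(x)):x\in\R^n\}+\R^m_+ .
$$
When these sets are convex, separation arguments give S-lemmas, theorems of the alternative and exact semidefinite relaxations, even if the functions are not convex. A basic problem is to decide when this \emph{hidden convexity} is present, and to measure what is lost when it is absent.

For $m=2$ the upper image is always convex, and the joint range is well understood \cite{BazanOpazo2016,Polyak1998,TuyTuan2013}. Tuan and Huy \cite{TuanHuy2026} recently settled the case of three homogeneous forms. Their upper image is convex exactly when some nontrivial nonnegative combination is positive semidefinite or all three are negative at a common point. An example in the same paper shows that linear terms can destroy this conclusion. Our starting point is the question raised by that example: which linear terms destroy hidden convexity, and how much of it survives all of them?

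Several sufficient conditions are known. One group of results relies on multiple eigenvalues. It includes complex problems with two constraints \cite{BeckEldar2006}, quadratic matrix programs \cite{Beck2007}, and trust-region problems under a dimension condition \cite{JeyakumarLi2014}. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WangKK2022,WangKK2024} developed a framework for such results, including a pointwise criterion for convex hull exactness of the semidefinite relaxation. The general principle that many eigenvalues at, or near, the bottom of the spectrum produce convexity, or approximate convexity, is due to Matveev \cite{Matveev1998,Matveev1999}. The number of negative eigenvalues also controls the topology of homogeneous quadratic systems \cite{AgrachevLerario2012}.

A second group of results relies on unique or continuously varying minimizers of the Lagrangian \cite{CDRS2025,Dymarsky2014,GJK2004}. In particular, Dymarsky \cite{Dymarsky2014} obtained convexity of the joint range of a definite mapping when no Lagrangian has more than one minimizer, and he pointed out that finding necessary and sufficient conditions for general $m$ is an open problem. In the opposite direction, a line of minimizers is used in \cite{DGVP2018} to certify nonconvexity.

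This paper gives exact formulas for arbitrary $m$. We describe them here for the upper image; they also hold for the joint range when $n\ge m$, and for mixed systems of equalities and inequalities. Let $A_1,\ldots,A_m$ be the Hessians, put $A(\lambda):=\sum_i\lambda_iA_i$, and assume that $A(\bar\lambda)\succ0$ for some $\bar\lambda\ge0$. Let the rows of $L\in\R^{m\times n}$ be the linear terms, let the constant terms be zero, and write $U_L$ for the upper image.

Theorem~\ref{thm_radius} computes the \emph{radius of hidden convexity}:
\begin{equation}\label{intro_radius}
\inf\{\|L'-L\|:\ U_{L'}\text{ is not convex}\}
=\inf_{\lambda}\|\Pi_\lambda L^\top\lambda\|.
\end{equation}
Here $\lambda$ runs over the positive unit vectors with $A(\lambda)\succeq0$ and $1\le\dim\ker A(\lambda)\le m-2$, and $\Pi_\lambda$ is the orthogonal projector onto $\ker A(\lambda)$. It follows that, for all $L$ outside a semialgebraic set of measure zero, $U_L$ is convex if and only if the right-hand side of \eqref{intro_radius} is positive. No genericity is required of the Hessians.

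Theorem~\ref{thm_cone} identifies what survives all linear terms:
\begin{equation}\label{intro_cone}
\bigcap_{L}U_L=\{y:\ \langle\lambda,y\rangle\ge0\text{ whenever }\lambda\ge0\text{ and }\ind A(\lambda)\le m-2\},
\end{equation}
where $\ind$ denotes the number of negative eigenvalues. Thus this intersection of generally nonconvex sets is an explicit convex cone. The main tool is Lemma~\ref{lem_ray}, by which every subspace of dimension $m-1$ produces a ray in $U_L$ from any given point of $U_L$. A homogeneous version of this lemma extends the characterization in \cite{TuanHuy2026} to $m$ forms under an index condition that is vacuous for $m=3$.

The sufficient conditions that follow from \eqref{intro_radius} and \eqref{intro_cone} belong to the two lines of work described above, and we claim no priority for their underlying principles. The contribution lies in the exact formulas, which also apply when neither principle does. For instance, \eqref{intro_cone} gives the exact worst-case duality gap of quadratic minimax problems over a ball, for every choice of Hessians (Theorem~\ref{thm_gap}).

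Section~2 fixes the notation and collects auxiliary facts. Section~3 contains the main theorems and some examples. Section~4 treats the duality gap, the S-lemma and global optimality conditions. The last section records what remains open.

\section{Preliminaries}

We use the Euclidean inner product and norm for vectors, and the operator norm for matrices. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$. For $M\in\mathbb S^n$, the \emph{index} $\ind M$ is the number of negative eigenvalues of $M$, or equivalently the largest dimension of a subspace on which $M$ is negative definite. We write $\one:=(1,\ldots,1)$ and
$\Delta_m:=\{\lambda\in\R^m_+:\langle\lambda,\one\rangle=1\}$, and we set $\inf\emptyset:=+\infty$.

\medskip
Let $m\ge2$ and $A_1,\ldots,A_m\in\mathbb S^n$. For $L\in\R^{m\times n}$, define
$$
Q(x):=\big(\tfrac12x^\top A_1x,\ldots,\tfrac12x^\top A_mx\big),
\qquad F_L(x):=Q(x)+Lx .
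$$
Constant terms only translate the images, so we omit them until Section~4. Fix $p\in\{0,\ldots,m\}$, and put
$$
P:=\R^p_+\times\{0\}^{m-p},\qquad
\Lambda:=\R^p_+\times\R^{m-p},\qquad
U_L:=F_L(\R^n)+P .
$$
The cones $P$ and $\Lambda$ are dual to each other. The set $U_L$ is the upper image if $p=m$, and the joint range if $p=0$. \emph{Whenever $p=0$, we assume that $n\ge m$.}

For $j\ge0$, let
$$
\Lambda_j:=\{\lambda\in\Lambda:\ \ind A(\lambda)\le j\},\qquad
K_j:=\{y\in\R^m:\ \langle\lambda,y\rangle\ge0\ \ \forall\lambda\in\Lambda_j\}.
$$
Each $K_j$ is a closed convex cone containing $P$, and $Q(\R^n)\subset K_0$.

If $L_x$ denotes the Jacobian of $F_L$ at $x$, then
\begin{equation}\label{eq_taylor}
F_L(x+h)=F_L(x)+L_xh+Q(h)=F_L(x)+F_{L_x}(h).
\end{equation}
Hence, for a convex combination $\bar x=\sum_j\theta_jx^j$,
\begin{equation}\label{eq_variance}
\sum_j\theta_jF_L(x^j)=F_L(\bar x)+\sum_j\theta_jQ(x^j-\bar x).
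\end{equation}
The function $\langle\lambda,F_L(\cdot)\rangle$ is bounded below if and only if
\begin{equation}\label{eq_bounded}
A(\lambda)\succeq0\qquad\text{and}\qquad L^\top\lambda\perp\ker A(\lambda).
\end{equation}
In that case its minimizers form a translate of $\ker A(\lambda)$.

\medskip
Several results use the definiteness condition
\begin{equation}\tag{D}\label{D}
A(\bar\lambda)\succ0\quad\text{for some }\bar\lambda\in\Lambda.
\end{equation}
After a small perturbation, we always take $\bar\lambda\in\inte\Lambda$. Under \eqref{D},
\begin{equation}\label{eq_closed}
L^j\to L,\quad y^j\to y,\quad y^j\in U_{L^j}\quad\Longrightarrow\quad y\in U_L .
\end{equation}
Indeed, if $y^j-F_{L^j}(x^j)\in P$, then
$\langle\bar\lambda,F_{L^j}(x^j)\rangle\le\langle\bar\lambda,y^j\rangle$. So $(x^j)$ is bounded, and any cluster point $x$ satisfies $y-F_L(x)\in P$. In particular, $U_L$ is closed.

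\medskip
We need two standard topological facts. The first is a form of the theorem of Kaplan and Yorke \cite{KaplanYorke1979} on idempotents and nilpotents in real algebras.

\begin{lemma}\label{lem_even}
Let $V$ and $E$ be Euclidean spaces of the same positive dimension. Let $G:V\to E$ be a homogeneous quadratic mapping and let $M:V\to E$ be linear. Then there is a unit vector $h\in V$ such that $G(h)=0$ or $Mh\in\R\,G(h)$.
\end{lemma}

\begin{proof}
This is clear in dimension one. In higher dimensions, suppose that there is no such $h$. Then $M$ is invertible, and
$$
\varphi(h):=M^{-1}G(h)/\|M^{-1}G(h)\|
$$
is a smooth self-map of the unit sphere with $\varphi(h)\ne-h$ for all $h$. Hence $\varphi$ is homotopic to the identity and has degree one modulo $2$; see \cite[\S4]{Milnor1965}. But $\varphi(-h)=\varphi(h)$, so every regular value has an even number of preimages. This is a contradiction.
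\end{proof}

\begin{lemma}\label{lem_sphere}
Let $E$ be a Euclidean space with $1\le\dim E<n$, and let $\Sigma\subset\R^n$ be a sphere of dimension $n-1$. Let $G:\Sigma\to E$ be continuous and let $\eta\ge0$. Suppose that a continuous map $\nu\mapsto x(\nu)\in\Sigma$ on the unit sphere of $E$ satisfies
$\langle\nu,G(x(\nu))\rangle\le\eta$ for all $\nu$.
Then $\|G(x)\|\le\eta$ for some $x\in\Sigma$.
\end{lemma}

\begin{proof}
The unit sphere of $E$ has smaller dimension than $\Sigma$, so $x(\cdot)$ extends to a continuous map from the unit ball of $E$ to $\Sigma$. If $\|G\|>\eta$ on $\Sigma$, then Brouwer's theorem gives a fixed point $\nu$ of the map $\nu\mapsto G(x(\nu))/\|G(x(\nu))\|$. This is a unit vector with $\langle\nu,G(x(\nu))\rangle=\|G(x(\nu))\|>\eta$, contrary to the hypothesis.
\end{proof}

We also use the following properties of semialgebraic sets; see \cite[Chapters~2 and~4]{vdDries1998}. Sets defined by first-order polynomial formulas are semialgebraic. Semialgebraic maps do not increase dimension. If such a map has image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$. For a nonempty semialgebraic set $X$, one has $\dim(\cl X\setminus X)<\dim X$. Finally, a semialgebraic subset of $\R^N$ of dimension less than $N$ is nowhere dense and has measure zero.

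\begin{lemma}\label{lem_generic}
Let $Y\subset\R^m\setminus\{0\}$ be semialgebraic with $\dim Y\le m-2$. Let $V(\lambda)$, $\lambda\in Y$, be a semialgebraic family of subspaces of $\R^n$ with $\dim V(\lambda)\ge m-1$. Then the matrices $L$ such that
$L^\top\lambda\not\perp V(\lambda)$ for all $\lambda\in Y$ are dense in $\R^{m\times n}$.
\end{lemma}

\begin{proof}
For fixed $\lambda\in Y$, the condition $L^\top\lambda\perp V(\lambda)$ defines a subspace of codimension at least $m-1$. So the pairs $(\lambda,L)$ satisfying it form a set of dimension at most $(m-2)+mn-(m-1)<mn$. The projection of this set to $\R^{m\times n}$ is nowhere dense.
\end{proof}

\section{Convexity of the Upper Image and of the Joint Range}

We begin by constructing rays in $U_L$.

\begin{lemma}\label{lem_ray}
Assume that $p=m$, or that $p\ge1$ and \eqref{D} holds. Let $u\in U_L$, and let $V\subset\R^n$ be a subspace of dimension $m-1$. Then there is a unit vector $h\in V$ such that
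$$
u+sQ(h)\in U_L\qquad\forall\,s\ge0 .
$$
\end{lemma}

\begin{proof}
Write $u=F_L(x)+r$ with $r\in P$. Let $e\in P$ be the vector whose first $p$ entries are $1$ and whose other entries are $0$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Apply Lemma~\ref{lem_even} to the restrictions of $\pi Q$ and $\pi L_x$ to $V$. We obtain a unit vector $h\in V$ for which one of the following two cases occurs.

Suppose first that $Q(h)=\gamma e$ for some $\gamma\in\R$. If $\gamma\ge0$, then $Q(h)\in P$ and we are done. If $\gamma<0$, then \eqref{D} fails, so $p=m$. All components of $F_L(th)$ then tend to $-\infty$ as $t\to\infty$. Hence $U_L=\R^m$, and again we are done.

Suppose next that $L_xh=\alpha Q(h)+\beta e$ for some $\alpha,\beta\in\R$. By \eqref{eq_taylor},
\begin{equation}\label{eq_line}
F_L(x+th)=F_L(x)+(t^2+\alpha t)Q(h)+\beta te .
\end{equation}
For $s\ge0$, the equation $t^2+\alpha t=s$ has a nonnegative root and a nonpositive root. Choose a root with $\beta t\le0$. Then
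$$
u+sQ(h)=F_L(x+th)+r-\beta te\in U_L .\qedhere
$$
\end{proof}

The vector $h$ depends on $u$ in a way that we cannot control. Nevertheless, the freedom to choose $V$ yields a fixed cone of directions. The argument is of the kind used for flow-invariant sets \cite{Bony1969}.

\begin{lemma}\label{lem_invariance}
Let $k\ge1$, and let $C\subset\R^m$ be nonempty with $C+P\subset C$. Suppose that, for every $u\in C$ and every $k$-dimensional subspace $V\subset\R^n$, there is a unit vector $h\in V$ with $u+\R_+Q(h)\subset C$. Then
$$
\cl C+K_{k-1}=\cl C .
$$
\end{lemma}

\begin{proof}
The unit sphere of $V$ is compact, so the hypotheses pass to $\cl C$. We may therefore assume that $C$ is closed.

Let $z\in\R^m$, let $u$ be a point of $C$ nearest to $z$, and put $\lambda:=u-z$. If $u+\R_+w\subset C$, then $\|\lambda+sw\|\ge\|\lambda\|$ for all $s\ge0$, and so $\langle\lambda,w\rangle\ge0$. Taking $w\in P$ gives $\lambda\in\Lambda$. Taking $w=Q(h)$ shows that $A(\lambda)$ is not negative definite on any $k$-dimensional subspace. Thus $\lambda\in\Lambda_{k-1}$.

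For $y\in K_{k-1}$ and $s\ge0$, it follows that
$$
\dist(z+sy,C)^2\le\|\lambda-sy\|^2\le\dist(z,C)^2+s^2\|y\|^2 .
$$
Starting from $z^0\in C$, apply this inequality $N$ times with $s=1/N$. We get
$\dist(z^0+y,C)^2\le\|y\|^2/N$. Letting $N\to\infty$ gives $z^0+y\in C$.
\end{proof}

We can now determine the part of the image that survives all linear terms.

\begin{theorem}\label{thm_cone}
The following statements hold.
\begin{enumerate}
\item[(a)] If $p=m$, then $\cl U_L+K_{m-2}=\cl U_L$ for every $L$.
\item[(b)] If \eqref{D} holds and $p$ is arbitrary, then $U_L+K_{m-2}=U_L$ for every $L$, and
$$
\bigcap_{L\in\R^{m\times n}}U_L=K_{m-2}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas~\ref{lem_ray} and~\ref{lem_invariance} with $k=m-1$. Assume \eqref{D} from now on. If $p\ge1$, the same lemmas and the closedness of $U_L$ give $U_L+K_{m-2}=U_L$. Since $0\in U_L$, we also have $K_{m-2}\subset U_L$.

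\medskip
Next let $p=0$. By \eqref{eq_taylor}, both conclusions follow once we show that $K_{m-2}\subset F_L(\R^n)$ for every $L$. After a linear change of variables, we may assume that $A(\bar\lambda)=I$. Let $y\in K_{m-2}\setminus\{0\}$. Since $\bar\lambda-ty\in\Lambda_0$ for small $t>0$, we have $\langle\bar\lambda,y\rangle>0$. Put $E:=y^\perp$, and let $\pi$ be the orthogonal projection onto $E$.

Fix $\varepsilon\in(0,1]$. For a unit vector $\nu\in E$, we have $\langle\nu-\varepsilon\bar\lambda,y\rangle<0$, and therefore
$$
\ind\big(A(\nu)-\varepsilon I\big)\ge m-1 .
$$
Let $T(\nu)\succeq0$ be obtained from $\varepsilon I-A(\nu)$ by replacing its negative eigenvalues by zero. This matrix depends continuously and semialgebraically on $\nu$, and it has rank at least $m-1$. Apply Lemma~\ref{lem_generic} to its range, with $Y$ the unit sphere of $E$. We find $L'$ with $\|L'-L\|\le\varepsilon$ such that
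$$
d(\nu):=-T(\nu)L'^\top\nu\ne0\qquad\text{for all unit vectors }\nu\in E .
$$

The set
$$
\Sigma:=\{x:\ \langle\bar\lambda,F_{L'}(x)\rangle=\langle\bar\lambda,y\rangle\}
$$
is a sphere with the origin strictly inside it. Its points have norm at most $R$, for some $R$ independent of $\varepsilon$. Let $x(\nu)$ be the unique point of $\Sigma$ on the ray $\R_+d(\nu)$. Then $x(\cdot)$ is continuous, and $\langle L'^\top\nu,x(\nu)\rangle\le0$ because $T(\nu)\succeq0$. Moreover, $x(\nu)$ lies in the range of $T(\nu)$, on which $A(\nu)\preceq\varepsilon I$. Hence
$$
\langle\nu,F_{L'}(x(\nu))\rangle\le\tfrac12\varepsilon R^2 .
$$
By Lemma~\ref{lem_sphere}, some $x^\varepsilon\in\Sigma$ satisfies $\|\pi F_{L'}(x^\varepsilon)\|\le\frac12\varepsilon R^2$. Let $x$ be a cluster point of $x^\varepsilon$ as $\varepsilon\to0$. Then $F_L(x)\in\R y$ and $\langle\bar\lambda,F_L(x)\rangle=\langle\bar\lambda,y\rangle$. Thus $F_L(x)=y$.

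\medskip
Finally, let $p$ be arbitrary and let $y$ belong to every $U_L$. Fix $\lambda\in\Lambda_{m-2}$. There is a subspace $H\subset\R^n$ of codimension at most $m-2$ on which $A(\lambda)$ is positive semidefinite. Since $\dim\{\lambda,\bar\lambda\}^\perp\ge m-2$, we can choose $L$ with
$$
\ker L=H,\qquad L^\top\lambda=L^\top\bar\lambda=0 .
$$
For $j=1,2,\ldots$, the inclusion $y\in U_{jL}$ gives
$$
y=Q(x^j)+jLx^j+r^j,\qquad r^j\in P .
$$
Taking the inner product with $\bar\lambda$, we obtain
$$
\langle\bar\lambda,y\rangle=\tfrac12(x^j)^\top A(\bar\lambda)x^j+\langle\bar\lambda,r^j\rangle .
$$
As $A(\bar\lambda)\succ0$ and $\bar\lambda\in\inte\Lambda$, the sequences $(x^j)$ and $(r^j)$ are bounded. Hence $(jLx^j)$ is bounded, and any cluster point $x$ of $(x^j)$ lies in $H$. Taking the inner product with $\lambda$ gives
$\langle\lambda,y\rangle\ge\langle\lambda,Q(x^j)\rangle$. In the limit,
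$$
\langle\lambda,y\rangle\ge\tfrac12x^\top A(\lambda)x\ge0 .
$$
Therefore $y\in K_{m-2}$.
\end{proof}

The extreme case of Theorem~\ref{thm_cone} is described by the condition
\begin{equation}\tag{G}\label{G}
\Lambda_{m-2}=\Lambda_0 .
\end{equation}
It says that each $A(\lambda)$ with $\lambda\in\Lambda$ is positive semidefinite or has at least $m-1$ negative eigenvalues.

\begin{corollary}\label{cor_gap}
If $p=m$ and \eqref{G} holds, then $\cl U_L$ is convex for every $L$. If \eqref{D} holds and $p$ is arbitrary, then $U_L$ is convex for every $L$ if and only if \eqref{G} holds.
\end{corollary}

\begin{proof}
By \eqref{eq_variance}, $\conv U_L\subset U_L+K_0$. Under \eqref{G} we have $K_0=K_{m-2}$, so both sufficiency statements follow from Theorem~\ref{thm_cone}. Conversely, suppose that \eqref{D} holds and every $U_L$ is convex. Then
$Q(h)=\frac12\big(F_L(h)+F_L(-h)\big)$ belongs to every $U_L$, and hence to $K_{m-2}$, for all $h$. This means that $A(\lambda)\succeq0$ for all $\lambda\in\Lambda_{m-2}$.
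\end{proof}

When \eqref{D} holds and \eqref{G} fails, we must take the particular linear terms into account. We first treat the case in which each Lagrangian has at most one minimizer. For $p=0$, the next lemma and the use of spheres in its proof are due to Dymarsky \cite{Dymarsky2014}; see also \cite{CDRS2025}. For $p\ge1$, it is a standard duality argument.

\begin{lemma}\label{lem_unique}
Assume \eqref{D}. Suppose that $A(\lambda)\succ0$ for every nonzero $\lambda\in\inte\Lambda$ such that $\langle\lambda,F_L(\cdot)\rangle$ is bounded below. Then $U_L$ is convex.
\end{lemma}

\begin{proof}
Let $y\in\conv U_L$, and define
$$
\phi(\lambda):=\inf_{x\in\R^n}\langle\lambda,F_L(x)-y\rangle .
$$
This function is upper semicontinuous, nonpositive on $\Lambda$, and finite at $\bar\lambda$.

Suppose that $p\ge1$, so that $0\notin\inte\Lambda$. Choose increasing compact convex sets $C_j$ which contain $\bar\lambda$ and whose union is $\inte\Lambda$. Let $\lambda^j$ maximize $\phi$ on $C_j$. Then $\phi(\lambda^j)$ is finite, so $A(\lambda^j)\succ0$. Hence $\phi$ is differentiable at $\lambda^j$ with gradient $F_L(x^j)-y$, where $x^j:=-A(\lambda^j)^{-1}L^\top\lambda^j$. The optimality of $\lambda^j$ gives
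$$
\langle\lambda,F_L(x^j)-y\rangle\le\langle\lambda^j,F_L(x^j)-y\rangle=\phi(\lambda^j)\le0
\qquad\forall\,\lambda\in C_j .
$$
With $\lambda=\bar\lambda$, this shows that $(x^j)$ is bounded. A cluster point $x$ satisfies $\langle\lambda,y-F_L(x)\rangle\ge0$ for all $\lambda\in\inte\Lambda$. Thus $y-F_L(x)\in P$.

\medskip
Suppose now that $p=0$. We may assume that $A(\bar\lambda)=I$. If $\phi(\bar\lambda)=0$, then every point used with positive weight to represent $y$ is the unique minimizer of $\langle\bar\lambda,F_L(\cdot)\rangle$, and so $y\in U_L$. Otherwise,
$$
\Sigma:=\{x:\ \langle\bar\lambda,F_L(x)-y\rangle=0\}
$$
is a sphere of positive radius, and $F_L-y$ maps it into $E:=\bar\lambda^\perp$.

For a unit vector $\nu\in E$, let $x(\nu)$ minimize $\langle\nu,F_L(\cdot)\rangle$ on $\Sigma$. A global minimizer of a quadratic function on a sphere is a stationary point of a convex Lagrangian; see \cite[Lemma~2.1]{Hager2001}. So there is $\tau\in\R$ such that $x(\nu)$ minimizes $\langle\lambda,F_L(\cdot)\rangle$ on $\R^n$, where $\lambda:=\nu+\tau\bar\lambda\ne0$. By hypothesis, $A(\lambda)\succ0$. Thus $x(\nu)$ is unique, and it depends continuously on $\nu$ because $\Sigma$ is compact. Moreover,
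$$
\langle\nu,F_L(x(\nu))-y\rangle=\phi(\lambda)\le0 .
$$
Lemma~\ref{lem_sphere} with $\eta=0$ gives a point $x\in\Sigma$ with $F_L(x)=y$.
\end{proof}

Define
$$
Z:=\{\lambda\in\inte\Lambda:\ \|\lambda\|=1,\ A(\lambda)\succeq0,\ 1\le\dim\ker A(\lambda)\le m-2\},
$$
and
$$
\rho(L):=\inf_{\lambda\in Z}\|\Pi_\lambda L^\top\lambda\|,
$$
where $\Pi_\lambda$ is the orthogonal projector onto $\ker A(\lambda)$. The set $Z$ does not depend on $L$.

\begin{theorem}\label{thm_radius}
Assume \eqref{D}. Then, for every $L\in\R^{m\times n}$,
$$
\inf\{\|L'-L\|:\ U_{L'}\text{ is not convex}\}=\rho(L).
$$
In particular, $U_{L'}$ is convex for all $L'$ near $L$ if and only if $\rho(L)>0$. Moreover, for all $L$ outside a semialgebraic set of dimension less than $mn$, the set $U_L$ is convex if and only if $\rho(L)>0$.
\end{theorem}

\begin{proof}
Put
$$
\mathcal N:=\{L:\ U_L\text{ is not convex}\},\qquad
\mathcal H_\lambda:=\{L:\ \Pi_\lambda L^\top\lambda=0\},\qquad
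\mathcal H:=\bigcup_{\lambda\in Z}\mathcal H_\lambda .
$$
For $\lambda\in Z$ and $L'\in\mathcal H_\lambda$, we have $\|\Pi_\lambda L^\top\lambda\|\le\|L-L'\|$, with equality for
$L'=L-\lambda\lambda^\top L\Pi_\lambda$. Hence $\rho(L)=\dist(L,\mathcal H)$. The formula will follow from the equality $\cl\mathcal N=\cl\mathcal H$.

\medskip
We first show that $\mathcal N\subset\cl\mathcal H$. Let $L\notin\cl\mathcal H$, and consider
$$
Y:=\{\lambda\in\R^m:\ \|\lambda\|=1,\ \dim\ker A(\lambda)\ge m-1\}.
$$
The homogeneous polynomial $\det A(\lambda)$ vanishes on $Y$, and by \eqref{D} it is not identically zero. Thus $\dim Y\le m-2$. By Lemma~\ref{lem_generic}, there are matrices $L^j\to L$ with $L^j\notin\mathcal H$ and
$$
(L^j)^\top\lambda\not\perp\ker A(\lambda)\qquad\forall\,\lambda\in Y .
$$
Every unit vector $\lambda\in\inte\Lambda$ for which $A(\lambda)$ is positive semidefinite and singular belongs to $Z\cup Y$. By \eqref{eq_bounded}, the function $\langle\lambda,F_{L^j}(\cdot)\rangle$ is unbounded below for each such $\lambda$. Lemma~\ref{lem_unique} shows that $U_{L^j}$ is convex.

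Now let $y=\sum_l\theta_lF_L(x^l)+r$ be a point of $\conv U_L$, where the $\theta_l$ are convex weights and $r\in P$. The points $\sum_l\theta_lF_{L^j}(x^l)+r$ belong to $U_{L^j}$ and converge to $y$. By \eqref{eq_closed}, $y\in U_L$. Hence $L\notin\mathcal N$.

\medskip
We next show that $\mathcal H\subset\cl\mathcal N$. Let $\lambda\in Z$ and $L\in\mathcal H_\lambda$. Put $N:=\ker A(\lambda)$ and $k:=\dim N$. By \eqref{eq_bounded}, the function $\langle\lambda,F_L(\cdot)\rangle$ has a minimum value $a$, attained exactly on a set $x^0+N$. Since $x^0$ is stationary, the range of $L_{x^0}$ lies in $\lambda^\perp$.

Fix $h\in N\setminus\{0\}$. Then $Q(h)\in\lambda^\perp$, and $Q(h)\ne0$ by \eqref{D}. The quotient $\lambda^\perp/\R Q(h)$ has dimension $m-2\ge k$, so injective maps are dense among the linear maps from $N$ to this quotient. Consequently, there are arbitrarily small matrices $M$, with range in $\lambda^\perp$, such that $J:=L_{x^0}+M$ satisfies
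\begin{equation}\label{eq_dimension}
\dim\big(J(N)+\R Q(h)\big)=k+1 .
\end{equation}

Put $L':=L+M$. Then $\langle\lambda,F_{L'}(\cdot)\rangle=\langle\lambda,F_L(\cdot)\rangle$. Also, $\langle\lambda,r\rangle>0$ for every $r\in P\setminus\{0\}$, because $\lambda\in\inte\Lambda$. Therefore
$$
W:=\{u\in U_{L'}:\ \langle\lambda,u\rangle=a\}
=F_{L'}(x^0)+\{Jg+Q(g):\ g\in N\}.
$$
As a polynomial image of $N$, the set $W$ has dimension at most $k$. On the other hand, the points corresponding to $0$, $g$ and $-g$ show that the subspace parallel to its affine hull contains $Jg$ and $Q(g)$ for all $g\in N$. By \eqref{eq_dimension}, this affine hull has dimension at least $k+1$. A convex set has nonempty interior in its affine hull, so $W$ is not convex. Hence $L'\in\mathcal N$, and $L\in\cl\mathcal N$.

\medskip
This proves the formula. Finally, $\mathcal N$ is semialgebraic, and $\rho(L)=0$ exactly on $\cl\mathcal N$. The last assertion therefore holds outside $\cl\mathcal N\setminus\mathcal N$, which has dimension less than $mn$.
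\end{proof}

For homogeneous forms, the dimension in Lemma~\ref{lem_ray} can be lowered by one. The proof combines Lemma~\ref{lem_even} with the two-dimensional rank reduction used in \cite[Lemma~1]{TuanHuy2026}.

\begin{theorem}\label{thm_forms}
Let $p=m\ge3$ and $S:=Q(\R^n)+\R^m_+$. Consider the following conditions:
\begin{enumerate}
\item[(i)] $A(\mu)\succeq0$ for some $\mu\in\Delta_m$.
\item[(ii)] All components of $Q(d)$ are negative for some $d\in\R^n$.
\end{enumerate}
If \textnormal{(i)} holds, then $\cl S+K_{m-3}=\cl S$. If $\Lambda_{m-3}=\Lambda_0$, then $\cl S$ is convex if and only if \textnormal{(i)} or \textnormal{(ii)} holds.
\end{theorem}

\begin{proof}
Assume (i). Let $x\in\R^n$, let $J$ be the Jacobian of $Q$ at $x$, and let $V\subset\R^n$ have dimension $m-2$. There is a unit vector $h\in V$ such that
$$
\one,\quad Q(x),\quad Jh,\quad Q(h)
$$
are linearly dependent. This is clear if $Q(x)\in\R\one$. Otherwise, it follows from Lemma~\ref{lem_even} after projecting onto $\{\one,Q(x)\}^\perp$.

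Define $\Phi:\mathbb S^2\to\R^m$ by
$$
\Phi(X):=X_{11}Q(x)+X_{12}Jh+X_{22}Q(h),
$$
so that $\Phi(zz^\top)=Q(z_1x+z_2h)$. The linear dependence gives $H\in\mathbb S^2\setminus\{0\}$ and $\gamma\ge0$ with $\Phi(H)=\gamma\one$. We may assume that $H$ has a positive eigenvalue. Indeed, if $\gamma=0$, we can change the sign of $H$. If $\gamma>0$, then $H\preceq0$ would give $\gamma=\langle\mu,\Phi(H)\rangle\le0$, which is impossible.

For $s>0$, let $t$ be the largest number with $\operatorname{diag}(1,s)-tH\succeq0$. Then $t>0$, and this matrix is singular, so it equals $zz^\top$ for some $z\in\R^2$. Thus
\begin{equation}\label{eq_forms}
Q(x)+sQ(h)=Q(z_1x+z_2h)+t\gamma\one\in S .
\end{equation}
Lemma~\ref{lem_invariance} with $k=m-2$ now gives $\cl S+K_{m-3}=\cl S$.

Suppose that $\Lambda_{m-3}=\Lambda_0$. Then $\cl S\subset K_0=K_{m-3}$. So under (i), the cone $\cl S$ is closed under addition, and hence convex. Under (ii), we have $S=\R^m$. Conversely, if $\cl S$ is convex and (ii) fails, then $\cl S$ can be separated from $-\inte\R^m_+$, which gives (i).
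\end{proof}

\begin{remark}
For $m=3$, the condition $\Lambda_{m-3}=\Lambda_0$ is automatic. Moreover, $V$ is then an arbitrary line, so under (i) the inclusion \eqref{eq_forms} holds for every unit vector $h$, and $S$ itself is convex. This recovers the characterization of \cite{TuanHuy2026}.
\end{remark}

The following examples illustrate the results and the role of their assumptions.

\begin{example}
Let $n=1$ and $p=m=3$, and consider
$$
F_L(t)=(-2t^2+at,\ t^2+bt,\ t^2+ct).
$$
The set $Z$ is the open arc of unit vectors joining $(1,2,0)/\sqrt5$ and $(1,0,2)/\sqrt5$. Hence
$$
\rho(L)=
\begin{cases}
\min\{|a+2b|,|a+2c|\}/\sqrt5,&\text{if }(a+2b)(a+2c)>0,\\
0,&\text{otherwise.}
\end{cases}
$$
The nonconvex example in \cite[Example~3]{TuanHuy2026} has $(a,b,c)=(3,-1,-3)$, and it falls into the second case. For $L=0$, the upper image is convex although $\rho(L)=0$. Thus the exceptional set in Theorem~\ref{thm_radius} can be nonempty.
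\end{example}

\begin{example}\label{exam_gap}
Let $p=m$. Condition \eqref{G} always holds for $m=2$. It holds for three Hermitian forms on a complex space, since their real indices are even; this is the setting of \cite{BeckEldar2006}. For the Hessians $A,I,0,\ldots,0$ with $A\not\succeq0$, it says that the least eigenvalue of $A$ has multiplicity at least $m-1$. This is the dimension condition of \cite{JeyakumarLi2014} for $m-2$ independent linear constraints.

No common symmetry is needed. Let
$$
A_i=I_r\otimes B_i+R_i,\qquad R_i\succeq0,\qquad\rank(R_1+\cdots+R_m)\le r-m+1,
$$
where the $B_i$ are symmetric, and let $\lambda\ge0$. If $\sum_i\lambda_iB_i\succeq0$, then $A(\lambda)\succeq0$. Otherwise, $I_r\otimes\sum_i\lambda_iB_i$ is negative definite on an $r$-dimensional subspace, which meets $\bigcap_i\ker R_i$ in dimension at least $m-1$. So \eqref{G} holds. The case $R_1=\cdots=R_m=0$ is that of \cite{Beck2007}.
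\end{example}

\begin{example}
Without \eqref{D}, the closure in Corollary~\ref{cor_gap} is needed. For $x,z,w\in\R^2$ and $t\in\R$, let
$$
f_1=\langle x,z\rangle+t^2,\qquad f_2=\langle x,w\rangle+t,\qquad f_3=\|x\|^2-f_1-f_2 .
$$
For $\lambda\ge0$, the matrix $A(\lambda)$ is positive semidefinite if $\lambda_1=\lambda_2=\lambda_3$, and it has index at least two otherwise. Thus \eqref{G} holds. However, the upper image meets the plane $y_1+y_2+y_3=0$ in the parabola $\{(t^2,t,-t^2-t):t\in\R\}$.

The intersection formula also needs \eqref{D}. For $n=1$, $p=m=3$ and $A_1=A_2=A_3=-1$, every $U_L$ equals $\R^3$, whereas $K_1=\R^3_+$. Finally, the mapping $t\mapsto(t^2,t)$ shows why we require $n\ge m$ when $p=0$.
\end{example}

\section{Applications}

In this section, the quadratic functions
$$
f_i(x)=\tfrac12x^\top A_ix+b_i^\top x+c_i
$$
have arbitrary linear and constant terms, and all multipliers are nonnegative. Definiteness is not assumed unless it is stated.

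\medskip
We first consider the minimization of the maximum of $k\ge1$ such functions over the unit ball. The primal and dual values are
$$
v:=\min_{\|x\|\le1}\ \max_{1\le i\le k}f_i(x),\qquad
v_D:=\max_{\lambda\in\Delta_k}\ \min_{\|x\|\le1}\ \sum_{i=1}^k\lambda_if_i(x).
$$
For $\lambda\in\Delta_k$, let $s_1(\lambda)\ge s_2(\lambda)\ge\cdots$ be the absolute values of the negative eigenvalues of $A(\lambda)=\sum_{i=1}^k\lambda_iA_i$, listed with multiplicity and followed by zeros.

\begin{theorem}\label{thm_gap}
For arbitrary $A_1,\ldots,A_k\in\mathbb S^n$,
$$
\sup_{b_i,\,c_i}\ (v-v_D)=\frac12\max_{\lambda\in\Delta_k}\big(s_1(\lambda)-s_k(\lambda)\big).
$$
\end{theorem}

\begin{proof}
Denote the right-hand side by $\gamma$. Apply the minimax theorem to $\Delta_k$ and the convex hull of the image of the ball. It gives points $x^j$ in the unit ball and convex weights $\theta_j$ such that
$$
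\sum_j\theta_jf_i(x^j)\le v_D,\qquad i=1,\ldots,k .
$$
Put $\bar x:=\sum_j\theta_jx^j$ and $h^j:=x^j-\bar x$. Then $\sum_j\theta_j\|h^j\|^2\le1$.

Adjoin the function $f_{k+1}(x):=\frac12\|x\|^2$. The enlarged system has $p=m=k+1$ and satisfies \eqref{D}. Let $\widetilde Q$ be its quadratic part, and set
$$
y:=\sum_j\theta_j\widetilde Q(h^j)+\gamma(1,\ldots,1,0).
$$
We claim that $y$ lies in the cone $K_{k-1}$ of this system. Let $(\lambda,\tau)\in\R^k_+\times\R_+$ satisfy $\ind(A(\lambda)+\tau I)\le k-1$. If $\lambda=0$, then clearly $\langle(\lambda,\tau),y\rangle\ge0$. Otherwise, we normalize so that $\lambda\in\Delta_k$. The index bound and $\tau\ge0$ give $\tau\ge s_k(\lambda)$, and hence $A(\lambda)+\tau I\succeq-2\gamma I$. Therefore
$$
\langle(\lambda,\tau),y\rangle\ge-\gamma\sum_j\theta_j\|h^j\|^2+\gamma\ge0,
$$
which proves the claim. By Theorem~\ref{thm_cone}(b), there is $x$ with $f_i(x)\le f_i(\bar x)+y_i$ for $i=1,\ldots,k+1$. In view of \eqref{eq_variance}, this gives $\|x\|\le1$ and $f_i(x)\le v_D+\gamma$ for $i\le k$. Thus $v-v_D\le\gamma$.

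\medskip
Since $v\ge v_D$, it remains to prove the reverse estimate when $\gamma>0$. Let $\lambda\in\Delta_k$ have positive entries and satisfy $s_1(\lambda)>s_k(\lambda)$. Let $h$ be a unit eigenvector of $A(\lambda)$ for the eigenvalue $-s_1(\lambda)$. Write $Q$ for the quadratic part of $(f_1,\ldots,f_k)$, and take $c:=-Q(h)$. Averaging over $h$ and $-h$ shows that $v_D\le0$ for all linear terms.

There is a subspace $H$ of codimension at most $k-1$ on which $A(\lambda)\succeq-s_k(\lambda)I$. Choose $L\in\R^{k\times n}$ with $\ker L=H$ and $L^\top\lambda=0$. Let $v_j$ be the primal value, and $x^j$ a minimizer, for the system $Q(x)+jLx+c$. Since $v_j\le\max_ic_i$, the components of $jLx^j$ are bounded above. They are also bounded below, because $\langle\lambda,jLx^j\rangle=0$ and $\lambda$ has positive entries. Hence a subsequence of $(x^j)$ converges to some $x\in H$ with $\|x\|\le1$. From $v_j\ge\langle\lambda,Q(x^j)+c\rangle$, we obtain
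$$
\limsup_{j\to\infty}v_j\ge\tfrac12x^\top A(\lambda)x+\tfrac12s_1(\lambda)\ge\tfrac12\big(s_1(\lambda)-s_k(\lambda)\big).
$$
By continuity of the eigenvalues, $\lambda$ can be chosen so that the last quantity is arbitrarily close to $\gamma$.
\end{proof}

Thus the largest possible gap is determined by the $k$ lowest eigenvalues of the Lagrangian Hessians, whatever the number of variables.

\medskip
We next record the theorem of the alternative and the S-lemma that follow from Corollary~\ref{cor_gap}. They apply to all the families in Example~\ref{exam_gap}.

\begin{theorem}\label{thm_alternative}
Let $p=m$, and assume \eqref{G}. Then, for all linear and constant terms, exactly one of the following statements is true:
\begin{enumerate}
\item[(i)] Some $x\in\R^n$ satisfies $f_i(x)<0$ for $i=1,\ldots,m$.
\item[(ii)] Some $\lambda\in\Delta_m$ satisfies $\sum_i\lambda_if_i(x)\ge0$ for all $x\in\R^n$.
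\end{enumerate}
If, in addition, some $x^0$ satisfies $f_i(x^0)<0$ for all $i<m$, then the implication
\begin{equation}\label{eq_implication}
f_1(x)\le0,\ \ldots,\ f_{m-1}(x)\le0\quad\Longrightarrow\quad f_m(x)\ge0
\end{equation}
holds if and only if $f_m+\sum_{i<m}\mu_if_i\ge0$ on $\R^n$ for some $\mu\in\R^{m-1}_+$.

Conversely, if \eqref{D} holds and \eqref{G} fails, then there are linear and constant terms for which both \textnormal{(i)} and \textnormal{(ii)} fail.
\end{theorem}

\begin{proof}
The two statements clearly exclude each other. If (i) fails, then $\cl U_L+c$ does not meet $-\inte\R^m_+$. The first set is convex by Corollary~\ref{cor_gap}, and separation gives (ii).

If \eqref{eq_implication} holds, then (i) fails, so (ii) holds. Evaluating at $x^0$ shows that $\lambda_m>0$, and we take $\mu_i:=\lambda_i/\lambda_m$. The converse implication is immediate.

Finally, suppose that \eqref{D} holds and \eqref{G} fails. By Corollary~\ref{cor_gap}, there are $L$ and $y\in\conv U_L\setminus U_L$. Since $U_L$ is closed, $y+\varepsilon\one\notin U_L$ for some $\varepsilon>0$. With $c:=-y-\varepsilon\one$, statement (i) fails. Statement (ii) would give $\langle\lambda,y+c\rangle\ge0$, whereas this number equals $-\varepsilon$.
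\end{proof}

Our last application distinguishes global from local minimizers. With $m-1$ constraints, the usual second-order condition allows the Hessian of the Lagrangian to have $m-1$ negative eigenvalues. At a global minimizer this number drops by one. For one constraint this is the classical semidefiniteness condition, and for two constraints it is due to Yuan \cite{Yuan1990} and to Peng and Yuan \cite{PengYuan1997}.

\begin{theorem}\label{thm_optimality}
Let $x^*$ be a global minimizer of $f_m$ subject to $f_i\le0$, $i=1,\ldots,m-1$. Assume that the gradients of the active constraints at $x^*$ are linearly independent. Let $\lambda\in\R^m_+$ be the Karush--Kuhn--Tucker multiplier, with $\lambda_m=1$. Then
$$
\ind A(\lambda)\le m-2 .
$$
\end{theorem}

\begin{proof}
By the second-order necessary condition \cite[Theorem~12.5]{NocedalWright2006}, $A(\lambda)$ is positive semidefinite on the orthogonal complement of the active gradients. In particular, it is positive semidefinite on $\ker J$, where $J$ is the Jacobian of $(f_1,\ldots,f_m)$ at $x^*$. Stationarity gives $J^\top\lambda=0$.

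Suppose that $A(\lambda)$ is negative definite on a subspace $V$ of dimension $m-1$. As in the proof of Lemma~\ref{lem_ray}, there is a unit vector $h\in V$ such that
$$
Q(h)=\gamma\one\qquad\text{or}\qquad Jh=\alpha Q(h)+\beta\one .
$$
Note that $\langle\lambda,Q(h)\rangle<0$, and hence $Jh\ne0$.

In the first case $\gamma<0$, so every $f_i(x^*+th)$ tends to $-\infty$ as $t\to\infty$. This contradicts optimality. In the second case, $(\alpha,\beta)\ne0$ and
$$
0=\langle\lambda,Jh\rangle=\alpha\langle\lambda,Q(h)\rangle+\beta\langle\lambda,\one\rangle ,
$$
so $\alpha\beta>0$. By \eqref{eq_line} with $t=-\alpha$,
$$
f_i(x^*-\alpha h)=f_i(x^*)-\alpha\beta,\qquad i=1,\ldots,m .
$$
The point $x^*-\alpha h$ is feasible and has a smaller objective value, which is again a contradiction.
\end{proof}

\section{Concluding remarks}

For any number of quadratic functions satisfying \eqref{D}, we have computed the distance from given linear terms to nonconvexity, and the part of the image common to all linear terms. Both formulas are governed by the same threshold $m-2$. The second one also determines the worst-case duality gap of quadratic minimax problems over a ball.

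Some questions remain. Theorem~\ref{thm_radius} characterizes stable convexity for all linear terms, but it characterizes convexity itself only outside a set of measure zero. On that set, which contains $L=0$ whenever $U_0$ is convex and \eqref{G} fails, convexity holds but is destroyed by arbitrarily small perturbations. Theorem~\ref{thm_forms} covers part of this case, and we do not have a full description of it. We also do not know what replaces the two formulas without \eqref{D}, and we make no claim that $\rho(L)$ can be evaluated efficiently when $m$ is large.

\end{document}
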